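# Lower bounds for sums of hermitian squares and commutators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small certificates for sums of hermitian squares and commutators can be made. For every Newton polytope, the semidefinite program given by the Newton cyclic chip method has the least total matrix size among all semidefinite lifts of the corresponding cone. For forms of fixed degree $2d\ge4$ in $n\to\infty$ noncommuting variables, the least possible size of the largest block in a lift is $(\frac12+o(1))n^d$. Finally, the worst-case number of hermitian squares needed modulo commutators for a form of degree $2d$ is $(1+o(1))n^d/\sqrt{2d}$ as $d\to\infty$, uniformly in $n\ge2$. Thus the Barvinok–Pataki rank bound is asymptotically sharp for this problem, including its constant.

## 1. Introduction

This paper asks how far the tracial Gram matrix method can be improved. We bound from below the size of any semidefinite formulation that could replace it, and the number of hermitian squares in any certificate it could return.

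### 1.1. Motivation

Let $\Theta^2$ be the cone of sums of hermitian squares and commutators of noncommutative (nc) polynomials. Membership in $\Theta^2$ is the standard certificate of trace-positivity. Burgdorf, Cafuta, Klep and Povh [BCKP] test it by searching for a positive semidefinite matrix $G$ such that $f$ equals $W^*GW$ up to commutators. Their Newton cyclic chip method reads the vector of words $W$ off the Newton polytope of $f$. They describe this $W$ as generally best possible [BCKP, §3.4], and they suggest a heuristic for lowering the rank of $G$, which is the number of squares [BCKP, Remark 3.11].

Without commutators, a form of degree $2d$ in $n$ variables has a unique Gram matrix. Both the matrix size and the worst-case number of squares are then $n^d$. Commutators divide the dimension of the cone by about $2d$, so one can hope for savings on both counts.

### 1.2. Related work and contribution

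Averkov [Ave19], extending Fawzi [Faw19], proved that the commutative sum of squares cone cannot be described with blocks smaller than its Gram matrix. His proof uses point evaluations, which have rank one. On commutators these vanish, and passing to commuting variables gives a bound of at most $\binom{n+d-1}{d}$. Other tools for this question appear in [Sau20, Sch21].

For the number of squares, the two dimension counts of Choi, Lam and Reznick [CLR95] carry over to $\Theta^2$. They place the answer between $n^d/(4d)$ and $(1+o(1))n^d/\sqrt{2d}$. The upper estimate is the Barvinok–Pataki bound [Bar95, Pat98]. We know of no better asymptotic estimates in the tracial case. In commuting variables, Scheiderer [Sch17] obtained strong lower bounds from faces on which the Gram matrix is unique. His bounds are conditional on a conjecture of Iarrobino and Kanev in four or more variables, and the exact value for ternary forms is given in [ZCW26]. We also work on faces, but construct them from the combinatorics of words.

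Our contribution is as follows.

(a) For every Newton polytope, every semidefinite lift of the corresponding part of $\Theta^2$ has total size at least $|W|$ (Theorem 3.2).

(b) The Gram matrix splits into two blocks of about half the size. For forms of fixed degree $2d$ and $n\to\infty$, no lift with any number of blocks does asymptotically better (Theorem 3.4). For large $d$ and every $n\ge2$, some block must have size at least $n^d/(600\sqrt d)$ (Theorem 4.7).

(c) For forms of degree $2d$, the worst-case number of hermitian squares is $(1+o(1))n^d/\sqrt{2d}$ as $d\to\infty$, uniformly in $n\ge2$ (Theorem 4.1).

Parts (a) and (b) concern formulations valid for a whole cone. A particular polynomial may have a smaller certificate.

## 2. Preliminaries

### 2.1. Words, cones and lifts

Fix $n\ge2$. The involution $*$ of $\mathbb R\langle X_1,\dots,X_n\rangle$ reverses words. Let $H_d$ be the span of the words of length $d$; its elements are *forms*. We write $f\sim g$ if $f-g$ is a sum of commutators. This holds exactly when $f$ and $g$ have the same coefficient sum on each class of words under rotation. A linear functional is *tracial* if it vanishes on commutators.

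For a finite-dimensional space $V$ of nc polynomials, let $\Theta^2(V)$ be the cone of $\sim$-classes of sums $\sum g_l^*g_l$ with $g_l\in V$. Put $\Theta^2_{n,2d}=\Theta^2(H_d)$.

Let $\mathbb S^k$ denote the real symmetric $k\times k$ matrices and $\mathbb S^k_+$ the positive semidefinite ones. A *lift* of a cone $K$ is a representation
$$K=\pi\big(\mathcal L\cap(\mathbb S_+^{k_1}\times\dots\times\mathbb S_+^{k_r})\big)$$
with $\mathcal L$ an affine space and $\pi$ linear. The least possible $\sum k_j$ is $\operatorname{sxc}K$, and the least possible $\max k_j$ is $\operatorname{sxdeg}K$. A face is a linear section, so neither number increases on passing to a face.

### 2.2. Evaluations on paths

**Lemma 2.1.** *Let $d\ge1$.*

1. *For $0\ne g\in H_d$ there is a tuple $A$ of symmetric matrices, indexed by $0,\dots,d$, with $g(A)_{0d}\neq0$.*
2. *There is a $*$-invariant tracial functional $\tau_d$ with $\tau_d(g^*g)>0$ for all $0\ne g\in H_d$.*
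3. *If $\sum g_l^*g_l\sim f\in H_{2d}$, then all $g_l\in H_d$.*

*Proof.* For $w=X_{i_1}\cdots X_{i_d}$ put $A^w_i=\sum_{e:\,i_e=i}(E_{e-1,e}+E_{e,e-1})$. Then $g(A^w)_{0d}$ is the coefficient of $w$ in $g$. This gives (1), and (2) follows with $\tau_d(f)=\sum_w\operatorname{tr}f(A^w)$.

For (3), let $e$ be the largest or the smallest degree occurring in the $g_l$. If $e\ne d$, the hermitian squares of the parts of degree $e$ add up to a sum of commutators. This is impossible for $e=0$, and contradicts (2) otherwise. ∎

## 3. The size of the semidefinite program

### 3.1. Optimality of the Newton cyclic chip method

Traces of matrix evaluations usually induce quadratic forms of high rank. The next lemma produces one of rank one on any given subspace. Averaging over commutation signs is a device familiar from Speicher's central limit theorem [Spe92].

**Lemma 3.1.** *Let $U\neq0$ be a finite-dimensional space of nc polynomials. There are a tracial functional $\ell$ and a nonzero linear form $\lambda$ on $U$ with $\ell(g^*g)=\lambda(g)^2$ for all $g\in U$.*

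*Proof.* Choose $g_0\in U$ and a word $X_{i_1}\cdots X_{i_e}$ with nonzero coefficient in $g_0$. Given signs $\varepsilon_{jk}=\pm1$, consider the $*$-algebra with symmetric generators $T_1,\dots,T_e$ and relations $T_kT_j=\varepsilon_{jk}T_jT_k$ for $j<k$. The monomials $T^\alpha=T_1^{\alpha_1}\cdots T_e^{\alpha_e}$ form a basis, and the $T_j^2$ are central. Moreover,
$$T^\alpha T^{\gamma}=\pm T^{\alpha+\gamma},\qquad (T^\alpha)^*T^\alpha=T^{2\alpha}.$$
Define a $*$-homomorphism by $\varphi(X_i)=\sum_{j:\,i_j=i}T_j$.

The coefficient of $T_1\cdots T_e$ in $\varphi(g_0)$ is $\sum_{\sigma\in S_e}c_\sigma\prod\varepsilon_{jk}$. Here $c_\sigma$ is the coefficient of $X_{i_{\sigma(1)}}\cdots X_{i_{\sigma(e)}}$ in $g_0$, and the product runs over the pairs inverted by $\sigma$. The average over all signs is $c_{\rm id}\ne0$. We may therefore fix signs with $\varphi(U)\neq0$.

Let $\alpha$ be the lexicographically largest exponent occurring in $\varphi(U)$. Let $\lambda(g)$ be the coefficient of $T^\alpha$ in $\varphi(g)$, and $\ell(f)$ the coefficient of $T^{2\alpha}$ in $\varphi(f)$. If $\gamma+\gamma'=2\alpha$, then $\gamma\equiv\gamma'\pmod 2$, so $T^\gamma$ and $T^{\gamma'}$ commute. Hence $\ell$ is tracial. If in addition $\gamma,\gamma'\le\alpha$, then $\gamma=\gamma'=\alpha$. Hence $\ell(g^*g)=\lambda(g)^2$ on $U$. ∎

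Let $P\subset\mathbb R^n$ be a polytope, and let $W_P$ consist of the words $w$ with $2(\deg_1w,\dots,\deg_nw)\in P$. Let $K_P$ consist of the classes of those $f\in\Theta^2$ whose multidegrees, after collecting cyclically equivalent words, lie in $P$. By [BCKP, Proposition 3.7 and Lemma 3.8], $K_P=\Theta^2(\operatorname{span}W_P)$.

**Theorem 3.2.** *For every finite-dimensional $V$ we have $\operatorname{sxc}\Theta^2(V)=\dim V$. In particular, $\operatorname{sxc}K_P=|W_P|$ for every polytope $P$.*

*Proof.* Gram matrices give the upper bound. In Lemma 3.1, $\ell$ exposes $\Theta^2(\ker\lambda)$ as a proper face of $\Theta^2(U)$. Iterating from $U=V$ gives a strict chain of $\dim V+1$ nonempty faces.

We conclude by the usual chain argument (see [Sau20]). In a lift of total size $k$, the preimages of these faces form a strict chain of faces of a spectrahedron in $\mathbb S^k_+$. Each is the intersection of the spectrahedron with the smallest face of $\mathbb S^k_+$ containing it. A strict chain of nonempty faces of $\mathbb S^k_+$ has at most $k+1$ members, so $k\ge\dim V$. ∎

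**Example 3.3.** For $P=\{(8,6)\}$, the cone $K_P$ is the one used in [BCKP, Example 4.7] to test the Bessis–Moussa–Villani polynomial $S_{14,6}$. It has no lift of total size below the $35$ used there.

### 3.2. Splitting into blocks

Write $g=s+a$ with $s^*=s$ and $a^*=-a$. Then $g^*g\sim s^2+a^*a$, so the Gram matrix splits into a symmetric and a skew block. This is an instance of symmetry reduction [GP04]. For $H_d$ the larger block is indexed by the space $V_+$ of symmetric forms, whose dimension is
$$N_+(n,d)=\tfrac12\big(n^d+n^{\lceil d/2\rceil}\big).$$

**Theorem 3.4.** *If $d\ge1$ and $n>(d+1)(d+2)$, then*
$$N_+\big(n-(d+1)(d+2),\,d\big)\le\operatorname{sxdeg}\Theta^2_{n,2d}\le N_+(n,d).$$
*In particular, $\operatorname{sxdeg}\Theta^2_{n,2d}=(\frac12+O(1/n))\,n^d$ for fixed $d\ge2$.*

*Proof.* Only the lower bound remains. Put $m=d+1$ and $\mu=\dim\mathbb S^m=(d+1)(d+2)/2$. Take a lift $\pi(\mathcal L\cap\mathcal C)$, where $\mathcal C$ is a cone of block diagonal positive semidefinite matrices with blocks of size at most $k$.

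*Step 1: differentiating the lift.* We start from the factorization of [GPT13], chosen semialgebraically as in [Sch21]. After passing to a face of $\mathcal C$, we may assume that $\mathcal L$ meets the interior of $\mathcal C$. For $A\in(\mathbb S^m)^n$, the functional $f\mapsto\operatorname{tr}f(A)$ has minimum $0$ on $\Theta^2_{n,2d}$. Semidefinite duality gives $B_A\in\mathcal C$ with $\operatorname{tr}\big((\pi Z)(A)\big)=\langle B_A,Z\rangle$ for all $Z\in\mathcal L$.

For $g\in V_+$ choose, semialgebraically in $g$, a point $Z(g)\in\mathcal L\cap\mathcal C$ lying over $g^2$. Put $R(g)=Z(g)^{1/2}$. In Frobenius norms,
$$\|g(A)\|^2=\|B_A^{1/2}R(g)\|^2.\tag{1}$$

The semialgebraic map $R$ is differentiable on a dense open subset of $V_+$. Choose $g_0$ in this subset close to $X_1^d-X_2^d$. The map $A\mapsto A_1^d-A_2^d$ vanishes at $(I,\dots,I)$ and is a submersion there. By the implicit function theorem, $\mathcal Z=\{A:g_0(A)=0\}$ has dimension at least $n\mu-\mu$.

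For $\delta\in V_+$ let $T_c\delta$ be column $c$ of the derivative $R'(g_0)[\delta]$. Each column is supported in one block, so $\ker T_c$ has codimension at most $k$ in $V_+$. For $A\in\mathcal Z$, equation (1) gives $B_A^{1/2}R(g_0)=0$. Substituting $g=g_0+t\delta$ in (1), dividing by $t^2$ and letting $t\to0$, we obtain
$$\|\delta(A)\|^2=\sum_c\|B_A^{1/2}T_c\delta\|^2\qquad(A\in\mathcal Z,\ \delta\in V_+).\tag{2}$$

*Step 2: a linear constraint at each zero.* We claim that for every $A\in\mathcal Z$ there are an index $c$ and a nonscalar $C\in\mathbb S^m$ with
$$\operatorname{tr}(C\delta(A))=0\quad\text{for all }\delta\in\ker T_c.\tag{3}$$
Otherwise each space $\{\delta(A):\delta\in\ker T_c\}$ contains all traceless symmetric matrices. Fix such a matrix $E\ne0$ and choose $\delta_c\in\ker T_c$ with $\delta_c(A)=E$. Applying (2) to $\delta_1-\delta_c$ gives $B_A^{1/2}T_c\delta_1=0$ for every $c$. Applying (2) to $\delta_1$ then gives $E=0$, a contradiction.

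*Step 3: counting dimensions.* For some $c$, the pairs $(A,C)$ with $A\in\mathcal Z$, $C$ nonscalar and (3) form a semialgebraic set of dimension at least $n\mu-\mu$. So for some fixed nonscalar $C$, the set $\mathcal Y$ of tuples $A$ satisfying (3) has dimension at least $n\mu-2\mu$.

The projection of $\mathcal Y$ onto some $n\mu-2\mu$ coordinates has nonempty interior. The omitted coordinates belong to at most $2\mu$ of the matrices. Hence there is a set $J$ of $n-2\mu$ indices such that the projection of $\mathcal Y$ to $(\mathbb S^m)^J$ has nonempty interior.

Suppose $\delta\in\ker T_c$ involves only the $X_i$ with $i\in J$. Then $\operatorname{tr}(C\delta(A))=0$ for all $A$. The same identity holds for every linear combination of orthogonal conjugates of $C$. Diagonalizing $C$ and swapping two unequal eigenvalues shows that $E_{00}-E_{dd}$ is such a combination. So is its conjugate $E_{0d}+E_{d0}$. Lemma 2.1(1) now gives $\delta=0$. Therefore $k\ge\operatorname{codim}\ker T_c\ge N_+(n-2\mu,d)$. ∎

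## 4. The number of hermitian squares

Let $\operatorname{py}(n,2d)$ be the least $r$ such that every form of degree $2d$ in $\Theta^2$ is cyclically equivalent to a sum of $r$ hermitian squares. In this section $o(\cdot)$ and $O(\cdot)$ refer to $d\to\infty$ and are uniform in $n\ge2$. They may depend on the parameters $\eta$ and $b$ introduced below. Put $N=n^d$ and $h=\lfloor d/2\rfloor$.

**Theorem 4.1.** $\displaystyle\operatorname{py}(n,2d)=(1+o(1))\frac{n^d}{\sqrt{2d}}$.

For the lower bound we construct a space $U$ of nearly this dimension with two properties. Every decomposition of an element of $\Theta^2(U)$ stays inside $U$, and the products of basis elements of $U$ are almost linearly independent modulo commutators.

### 4.1. Bracelets and the upper bound

The dihedral group of order $4d$ acts on words of length $2d$ by rotation and reversal. The orbit $\beta(w)$ of $w$ is its *bracelet*. Let $D$ be the number of bracelets. A nontrivial group element fixes at most $n^{d+1}$ words. Thus all but $o(N^2)$ words have an orbit of size $4d$, and
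$$\frac{N^2}{4d}\le D=(1+o(1))\frac{N^2}{4d}.$$

Regard the bracelets as an orthonormal basis of $\mathbb R^D$, and extend $\beta$ linearly to $H_{2d}$. For symmetric $f$ and $g$, the relation $f\sim g$ is equivalent to $\beta(f)=\beta(g)$. The positive semidefinite tracial Gram matrices of a form in $\Theta^2$ are therefore cut out by $D$ linear equations. An extreme point of this set has rank $r$ with $\binom{r+1}2\le D$ [Bar95, Pat98]. Hence $\operatorname{py}(n,2d)\le\sqrt{2D}$, which is the upper bound in Theorem 4.1.

### 4.2. Clean words and faces

An *even palindrome* is a nonempty word $z^*z$. A word is *clean* if it neither begins nor ends with an even palindrome. Two words of length $d$, possibly equal, are *linked* if they share a prefix or a suffix of length $h$.

**Lemma 4.2.** *Let $p,q,x,y$ be words of length $d$, with $p,q$ linked and $x^*y\sim p^*q$. Suppose $(x,y)\notin\{(p,q),(q^*,p^*)\}$. Then at least one of $x,y$ is not clean. If $p=q$, neither is clean.*

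*Proof.* The cyclic word $p^*q$ has two seams, $p^*|q$ and $q|p^*$. The word $x^*y$ is a rotation of $p^*q$ by an amount other than $0$ or $d$. So each of $x^*$ and $y$ contains one seam, at a distance $t$ from one of its ends, with $1\le t\le h$.

Since $p$ and $q$ are linked, the letters around one seam are mirror symmetric up to distance $h$. The half containing that seam begins or ends with an even palindrome of length $2t$. If $p=q$, this applies to both seams. ∎

**Proposition 4.3.** *Let $B_1,\dots,B_u$ be nonempty sets of clean words of length $d$, each connected under linking. Assume that $B_1,\dots,B_u,B_1^*,\dots,B_u^*$ are pairwise disjoint. For nonzero reals $\xi_p$ put*
$$s_i=\sum_{p\in B_i}\xi_p(p+p^*),\qquad U=\operatorname{span}\{s_1,\dots,s_u\}.$$
*If $\sum g_l^*g_l$ represents an element of $\Theta^2(U)$, then all $g_l\in U$. In particular, $\Theta^2(U)$ is a face of $\Theta^2_{n,2d}$.*

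*Proof.* By Lemma 2.1(3), the $g_l$ lie in $H_d$. Write $g_p$ for the coefficient of $p$ in $g$. Put $F=\bigcup_i(B_i\cup B_i^*)$ and $G_{xy}=\sum_l(g_l)_x(g_l)_y$.

*The $g_l$ are supported on $F$.* Otherwise choose, among the words outside $F$ that occur in some $g_l$, a word $w$ maximizing $\tau_d(w^*w)$. By Lemma 4.2, no $x,y\in F$ satisfy $x^*y\sim w^*w$. Therefore
$$\sum_{x^*y\sim w^*w}G_{xy}=0.$$
The diagonal terms are nonnegative and $G_{ww}>0$, so some term with $x\ne y$ is nonzero. By Lemma 4.2, neither $x$ nor $y$ is clean. Both therefore lie outside $F$, and both occur in some $g_l$. Since $\tau_d((x-y)^*(x-y))>0$, we get
$$2\tau_d(w^*w)=2\tau_d(x^*y)<\tau_d(x^*x)+\tau_d(y^*y).$$
This contradicts the choice of $w$.

*The $g_l$ are symmetric.* On words of length $2d$ define
$$\ell(w)=\mathbf 1[w\sim x^*x\text{ for some word }x]-\mathbf 1[w=xx\text{ for some word }x].$$
This is invariant under rotation. For $p,q\in F$, Lemma 4.2 gives $\ell(p^*q)=\mathbf 1[q=p]-\mathbf 1[q=p^*]$. Thus $\ell(g^*g)=\frac12\sum_{p\in F}(g_p-g_{p^*})^2$ for $g\in\operatorname{span}F$. As $\ell$ vanishes on $\Theta^2(U)$, each $g_l$ is symmetric.

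*The $g_l$ lie in $U$.* For linked $p,q\in B_i$, let $c_{pq}(f)$ be the coefficient sum of $f$ on the rotation class of $p^*q$. By Lemma 4.2, $c_{pq}(g^*g)=2g_pg_q$ for symmetric $g\in\operatorname{span}F$. The tracial functional
$$\xi_q^2c_{pp}-2\xi_p\xi_qc_{pq}+\xi_p^2c_{qq}$$
therefore takes the value $2(\xi_qg_p-\xi_pg_q)^2$ at $g^*g$. It vanishes on $\Theta^2(U)$. By connectedness, $(g_l)_p/\xi_p$ is constant on each $B_i$. ∎

**Corollary 4.4.** *In this situation, let $\kappa$ be the dimension of the space of linear relations among the $\beta(s_is_j)$, $i\le j$. Then $\operatorname{py}(n,2d)\ge u-\sqrt{2\kappa}$.*

*Proof.* The cone $\Theta^2(U)$ has dimension $\binom{u+1}2-\kappa$. By Proposition 4.3, those of its elements that are sums of $r\le u$ hermitian squares come from matrices of rank at most $r$ in $\mathbb S^u_+$. These matrices form a semialgebraic set of dimension $\binom{u+1}2-\binom{u-r+1}2$. If their images exhaust the cone, then $(u-r)^2\le2\kappa$. ∎

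### 4.3. Random words

Let $\Omega$ be the set of words of length $d$ that neither begin nor end with an even palindrome of length at most $h$. Then $\Omega^*=\Omega$. Also $\Omega=\Omega_1\Omega_2$, where $\Omega_1$ and $\Omega_2$ are sets of words of lengths $h$ and $d-h$.

The first two letters of a random word differ with probability at least $1/2$. Given this, it begins with an even palindrome with probability at most $\sum_{k\ge2}n^{-k}\le1/2$. So each $\Omega_i$ has density at least $1/4$, and $|\Omega|\ge N/16$.

Call $p\in\Omega$ *regular* if it is clean and has no period of length at most $d/2$. A union bound shows that all but $o(|\Omega|)$ words of $\Omega$ are regular. Put
$$v(p,q)=\beta(pq)+\beta(pq^*).$$
Then $v(p,q)=v(q,p)$ and $\beta\big((p+p^*)(q+q^*)\big)=2v(p,q)$.

**Lemma 4.5.**

1. *If $p$ is regular, the map $q\mapsto\beta(pq)$ is at most six-to-one. Consequently, for $q$ uniform in $\Omega$ and $z\in\mathbb R^D$,*
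$$\mathbb E\langle z,v(p,q)\rangle^2\le384\|z\|^2/N.$$
2. *Fix $\eta>0$ and put $\theta=2^{-11}\eta$. For all large $d$, every orthogonal projection $\Pi$ of $\mathbb R^D$ of rank at least $\eta D$ satisfies*
$$\mathbb P\big(\|\Pi v(p,q)\|^2\ge\theta\big)\ge\theta/4,$$
*where $p,q$ are independent and uniform in $\Omega$.*

*Proof.* (1) Occurrences of $p$ in a cyclic word of length $2d$ start more than $d/2$ apart. There are thus at most three in each orientation. The expectation is then at most $2\cdot2\cdot6\|z\|^2/|\Omega|$.

(2) Since $\|v(p,q)\|^2\le4$, it suffices to show $\mathbb E\|\Pi v(p,q)\|^2\ge2\theta$. We prove
$$\mathbb E\|\Pi\beta(pq)\|^2\ge2^{-9}\eta-o(1),\qquad \mathbb E\langle\Pi\beta(pq),\beta(pq^*)\rangle=o(1).\tag{4}$$
Below, $w$ is a uniformly random word of length $2d$.

Let $\chi_t$ indicate that the rotation of $w$ by $t$ lies in $\Omega\Omega$. Let $Y$ be the average of $\chi_t$ over $t\in\mathbb Z/2d$. Then $\mathbb EY\ge2^{-8}$, and $Y$ depends only on $\beta(w)$.

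Define $\chi'_t$ in the same way, but forbidding only palindromes of length at most $\sqrt d$. Then $\mathbb P(\chi_t\neq\chi_t')=o(1)$. Also $\chi'_t$ and $\chi'_{t'}$ are independent once $t-t'$ is more than $2\sqrt d$ away from $d\mathbb Z$. By Markov's and Chebyshev's inequalities, $Y\ge2^{-9}$ with probability $1-o(1)$.

It follows that all but $o(D)$ bracelets $\beta_0$ have $4d$ elements and $Y\ge2^{-9}$. Such a bracelet contains $4dY$ words of $\Omega\Omega$, so
$$\mathbb P(\beta(pq)=\beta_0)\ge2^{-9}\cdot4d/N^2\ge2^{-9}/D.$$
The diagonal entries of $\Pi$ lie in $[0,1]$ and sum to at least $\eta D$. This gives the first estimate in (4).

For the second, let $M$ be the $D\times D$ matrix of the joint distribution of $\beta(pq)$ and $\beta(pq^*)$ when $p,q$ are uniform among all words of length $d$. Restricting to $\Omega$ multiplies each entry by at most $2^8$. The quantity to be estimated is thus at most $2^8\sqrt D\,\|M\|$ in absolute value.

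Let $\pi_t$ be the permutation of $\mathbb Z/2d$ that reverses the arc $I_t=\{t+1,\dots,t+d\}$ and fixes the other points. For uniform $t$, the matrix $M$ is the joint distribution of $\beta(w)$ and $\beta(w\circ\pi_t)$. Given $w$, the distribution of the second bracelet depends only on the first. Since each bracelet has probability at most $4d/N^2$, we obtain, for independent uniform $t,t'$,
$$\|M\|^2\le\frac{4d}{N^2}\,\mathbb P\big(\beta(w\circ\pi_t)=\beta(w\circ\pi_{t'})\big).\tag{5}$$

With probability $1-o(1)$, the difference $t-t'$ is at least $\sqrt d$ away from $d\mathbb Z$. Fix such $t,t'$. The event in (5) means that $w=w\circ\pi_{t'}\gamma\pi_t$ for some dihedral $\gamma$.

The permutation $\pi_{t'}\pi_t$ is the identity on $I_t^c\cap I_{t'}^c$ and agrees with a reflection on $I_t^c\cap I_{t'}$. Both sets have at least $\sqrt d$ points. Two distinct dihedral elements agree on at most two points, so $\gamma$ differs from $\pi_{t'}\pi_t$ on at least $\sqrt d-2$ points. Equivalently, $\pi_{t'}\gamma\pi_t$ moves at least $\sqrt d-2$ points. It then fixes $w$ with probability at most $2^{-(\sqrt d-2)/2}$. Summing over the $4d$ choices of $\gamma$ shows that the probability in (5) is $o(1)$. Hence $\sqrt D\,\|M\|=o(1)$. ∎

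### 4.4. The lower bound

Fix $\eta\in(0,1)$ and $b\in\mathbb N$. Put $u=\lfloor\sqrt{2(1-\eta)D}\rfloor$, so that $u=O(N/\sqrt d)$. For $1\le i\le u$ and $1\le\lambda,\nu\le b$ choose, independently and uniformly,
$$a_{i\lambda}\in\Omega_1,\qquad c_{i\nu}\in\Omega_2,\qquad \xi_{i\lambda\nu}\in[-1,1].$$
Define
$$s_i=\sum_{\lambda,\nu}\xi_{i\lambda\nu}\big(a_{i\lambda}c_{i\nu}+(a_{i\lambda}c_{i\nu})^*\big).$$
For a pair $e=\{i,j\}$ with $i\neq j$, put $m_e=\frac12\beta(s_is_j)$. Note that $\|m_e\|\le2b^4$.

The next proof borrows the leave-one-out idea of random matrix theory, here with two indices left out.

**Proposition 4.6.** *The space of linear relations among the $m_e$ has expected dimension at most $(\epsilon_b+o(1))\binom u2$, where $\epsilon_b=(1-\theta/4)^b+3/b$ and $\theta=2^{-11}\eta$.*

*Proof.* Fix $e=\{i,j\}$. Let $\Pi$ project onto the orthogonal complement of all $m_{e'}$ with $e'\cap e=\varnothing$. Its rank is at least $D-\binom u2\ge\eta D$, and it is independent of the choices made for $i$ and $j$. Put
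$$p_\lambda=a_{i\lambda}c_{i\lambda},\qquad q_\lambda=a_{j\lambda}c_{j\lambda},\qquad y_\lambda=\Pi v(p_\lambda,q_\lambda).$$
The $2b$ words $p_\lambda,q_\lambda$ are independent and uniform in $\Omega$. By Lemma 4.5(2), some $\lambda$ has $\|y_\lambda\|^2\ge\theta$, except with probability at most $(1-\theta/4)^b$. Let $y_e=y_\lambda$ for the first such $\lambda$.

The vector $y_e$ does not depend on the coefficients $\xi$ belonging to $i$ or $j$. In these coefficients $\langle y_e,m_e\rangle$ is a bilinear form, and $\xi_{i\lambda\lambda}\xi_{j\lambda\lambda}$ has coefficient $\|y_\lambda\|^2\ge\theta$. If $\xi$ is uniform in $[-1,1]$, an affine function of $\xi$ with slope $\sigma\ne0$ has modulus below $|\sigma|/b$ with probability at most $1/b$. Using this twice gives
$$|\langle y_e,m_e\rangle|\ge\theta/b^2,\tag{6}$$
except with further probability at most $2/b$.

If $e'\cap e=\varnothing$, then $\langle y_e,m_{e'}\rangle=0$. For $e'=\{i,k\}$ with $k\notin e$, we have
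$$\langle y_\lambda,m_{e'}\rangle=\langle v(p_\lambda,q_\lambda),\Pi m_{e'}\rangle.$$
Here $q_\lambda$ is independent of the pair $(p_\lambda,\Pi m_{e'})$. By Lemma 4.5(1), the square of this quantity, restricted to the event that $p_\lambda$ is regular, has expectation $O(1/N)$. The same holds for $e'=\{j,k\}$ with $p_\lambda$ and $q_\lambda$ exchanged.

Summing over $\lambda$ and over these fewer than $2u$ pairs gives $O(u/N)=o(1)$. All $p_\lambda,q_\lambda$ are regular with probability $1-o(1)$. By Markov's inequality, except with further probability $o(1)$,
$$\sum_{e'\ne e}\langle y_e,m_{e'}\rangle^2\le\theta^2/b^5.\tag{7}$$

Form a square matrix $Q$ indexed by pairs. If $y_e$ exists and satisfies (6) and (7), set
$$Q_{ee'}=\langle y_e,m_{e'}\rangle/\langle y_e,m_e\rangle.$$
Otherwise let row $e$ be zero. Row $e$ of $I-Q$ has squared norm at most $1/b$ in the first case, and $1$ in the second. Hence $\mathbb E\|I-Q\|^2\le(\epsilon_b+o(1))\binom u2$.

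Every relation among the $m_e$ lies in $\ker Q$. Since $I-Q$ is the identity on $\ker Q$, we have $\dim\ker Q\le\|I-Q\|^2$. ∎

*Proof of Theorem 4.1.* Call $i$ *bad* if one of its words $a_{i\lambda}c_{i\nu}$ is not regular, equals another of the $ub^2$ chosen words, or equals the reverse of a chosen word (possibly itself).

A coincidence with a word of another index has probability $O(u/N)$. A coincidence within the index $i$ forces one of the following:

- two of the $a_{i\lambda}$ agree;
- two of the $c_{i\nu}$ agree;
- some $a_{i\lambda}$ is a prefix of some $c_{i\nu}^*$.

These events have probability $O(n^{-h})$. So each index is bad with probability $o(1)$.

By Markov's inequality and Proposition 4.6, there is an outcome with all $\xi_{i\lambda\nu}\ne0$, with $o(u)$ bad indices, and with at most $(\epsilon_b+o(1))u^2$ independent relations among the $m_e$. Delete the bad indices. Each remaining set $B_i=\{a_{i\lambda}c_{i\nu}\}_{\lambda,\nu}$ is connected under linking, so Proposition 4.3 applies.

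Adding the vectors $\beta(s_i^2)$ creates at most $u$ further relations. Corollary 4.4 yields
$$\operatorname{py}(n,2d)\ge\big(1-\sqrt{2\epsilon_b}-o(1)\big)\sqrt{2(1-\eta)D}.$$
For fixed $\eta$ we have $\epsilon_b\to0$ as $b\to\infty$. Choosing first $\eta$ small and then $b$ large proves the lower bound. ∎

### 4.5. Faces isomorphic to a positive semidefinite cone

The same faces force large blocks even for two variables, where Theorem 3.4 does not apply. We use three published results.

- A graph of average degree at least $4k$ has a $k$-connected subgraph [Mad72].
- The vertices of a $k$-connected graph on $t$ vertices can be assigned vectors in $\mathbb R^{t-k}$, any $t-k$ of them linearly independent, so that distinct nonadjacent vertices receive orthogonal vectors [LSS89].
- $\operatorname{sxdeg}\mathbb S^k_+=k$ [Ave19, Corollary 6].

The last step of the proof below is van der Holst's verification of the strong Arnold property [vdH08].

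**Theorem 4.7.** *For all sufficiently large $d$ and all $n\ge2$, the cone $\Theta^2_{n,2d}$ has a face linearly isomorphic to $\mathbb S^k_+$ with $k\ge n^d/(600\sqrt d)$. In particular, $\operatorname{sxdeg}\Theta^2_{n,2d}\ge n^d/(600\sqrt d)$.*

*Proof.* Now let $u=\lfloor N/(64\sqrt d)\rfloor$. Choose $p_1,\dots,p_u$ independently and uniformly in $\Omega$, and put $s_i=p_i+p_i^*$. Define bad indices as before, with $b=1$. Join $i\ne j$ by an edge if neither is bad and $\beta(p_ip_j)$ occurs in no $v(p_{i'},p_{j'})$ with $i'\ne j'$ and $\{i',j'\}\neq\{i,j\}$.

Pairs disjoint from $\{i,j\}$ destroy this edge with probability at most $u^2\cdot4d/|\Omega|^2\le1/4$. By Lemma 4.5(1), pairs meeting $\{i,j\}$ do so with probability $o(1)$. Some outcome therefore has at least $u^2/4$ edges. It contains a $k$-connected subgraph $\Gamma$ with $k=\lfloor u/8\rfloor$. Let $t$ be the number of vertices of $\Gamma$, and restrict all indices to them.

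By Lemma 4.2, $\beta(p_ip_i^*)$ occurs in $v(p_i,p_i)$ and in no other $v(p_{i'},p_{j'})$. The only other bracelet in $v(p_i,p_i)$ is $\beta(p_ip_i)$. It consists of squares of words, so it differs from $\beta(p_{i'}p_{j'})$ for $i'\ne j'$. Thus each vertex and each edge of $\Gamma$ has a bracelet occurring only in the corresponding product $\beta(s_is_j)$. Consequently, for every symmetric matrix $M$ supported on the diagonal and the edges of $\Gamma$, there is a tracial functional $\ell_M$ with $\ell_M(s_is_j)=M_{ij}$.

Take for $M$ the Gram matrix of the vectors $\phi_i\in\mathbb R^{t-k}$ provided by [LSS89]. By Proposition 4.3, $\Theta^2(\operatorname{span}\{s_i\})$ is a face of $\Theta^2_{n,2d}$. Inside it, $\ell_M$ exposes the image of the cone $\{G\succeq0:MG=0\}\cong\mathbb S^k_+$ under $G\mapsto\sum G_{ij}s_is_j$.

It remains to check injectivity. Suppose $G$ is symmetric, $MG=0$ and $\sum G_{ij}s_is_j\sim0$. Applying all the functionals just constructed shows that $G$ vanishes on the diagonal and on the edges of $\Gamma$. Column $i$ of $G$ is then a linear relation among the vectors $\phi_j$ of the nonneighbors $j\ne i$ of $i$. There are at most $t-1-k$ of these, so $G=0$. ∎

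Up to the constant, no larger face of this kind exists, since $\binom{k+1}2\le D$.

## 5. Conclusions

No semidefinite lift improves on the total matrix size of the Newton cyclic chip method, for any Newton polytope. Splitting into symmetric and skew parts roughly halves the largest block, and for forms of fixed degree in many variables this is asymptotically optimal. For forms of large degree $2d$, commutators reduce the worst-case number of hermitian squares by the factor $(1+o(1))\sqrt{2d}$. An extreme point of the set of positive semidefinite tracial Gram matrices already meets this worst-case bound.

Two questions are not settled here. For fixed $n$ and $d\to\infty$, our bounds on $\operatorname{sxdeg}\Theta^2_{n,2d}$ differ by a factor of order $\sqrt d$. For inhomogeneous polynomials of degree at most $2d$, Theorem 4.1 still gives a lower bound on the number of squares, but the Barvinok–Pataki bound exceeds it by the asymptotic factor $\sqrt{n/(n-1)}$.
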